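\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\AI}{\overline{AI}}
\allowdisplaybreaks

\begin{document}

\title{Age of Actuated Information under Stationary Opportunities: Exact Averages and Optimal Open-Loop Permissions for Bernoulli Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nikkhah, Ephremides, and Pappas computed the average Age of Actuation (AoA) and Age of Actuated Information (AoAI) of four discrete-time systems in which data packets and actuation opportunities, either permissions or energy units, form independent Bernoulli processes. We keep the Bernoulli data and allow the opportunities to be any stationary ergodic process independent of the data. For all four systems, we express both averages exactly through a scalar recursion observed at the opportunities. For renewal opportunities, these expressions give closed forms that contain the earlier ones. Our main result identifies the best process of a given rate in this class. For a stable first-come first-served queue, at every load and every rational or irrational permission rate, the balanced (Sturmian) process is the unique minimizer of the average AoAI. When the permission rate is $1/k$ for an integer $k\ge2$, it improves on the Bernoulli value by a factor that tends to two in heavy traffic. Balanced permissions are also optimal in the other two systems with a controller. In contrast, we prove that balanced energy arrivals need not be optimal with a unit battery.
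\end{abstract}

\section{Introduction}
A status update sent to an actuator takes effect only when the actuator is able to use it. The \emph{Age of Information (AoI)} \cite{kaul} measures freshness at reception and therefore misses the wait for a permission or for energy. Two metrics account for this wait. The \emph{Age of Actuation (AoA)} is the time since the last action, and the \emph{Age of Actuated Information (AoAI)} is the age of the freshest packet that has been acted upon. Nikkhah, Ephremides, and Pappas \cite[Theorems 1 and 2]{source} found their averages in four scenarios, assuming that an opportunity to act appears independently in every slot.

Opportunities often have memory. A shared controller may follow a cyclic schedule, and ambient energy may come in bursts. This raises two questions. What replaces the formulas of \cite{source} when the opportunities are dependent over time? Which pattern of opportunities is best when only their rate is prescribed?

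\subsection{Related Work}
The closest work is \cite{source}, together with its conference version \cite{conf}. The same authors later studied AoA-optimal transmission to an actuator with a finite battery and no data buffer, again with Bernoulli energy \cite{later}. Zheng et al.\ \cite{zheng} obtained closed forms for finite buffers and batteries with Poisson data and energy. Exact ages for first-come first-served (FCFS) queues with independent general service times appear in \cite{inoue} and, in discrete time, in \cite{tripathi}, which also considers vacations. Whether deterministic interarrival or service times minimize age among \emph{independent and identically distributed} choices is examined in \cite{talak}.

For dependent sequences, the classical extremal result is due to Hajek \cite{hajek}: the most regular way of selecting a given fraction of the arrivals minimizes the mean length of an exponential-server queue. Altman, Gaujal, and Hordijk \cite{agh} developed his multimodularity method for admission, routing, and polling. The balanced sequence, and the idea of bounding a cost from below by a convex function that is tight on it, come from this line of work.

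Age adds a difficulty. Its average contains the product of a backlog and the length of the \emph{next} gap between opportunities, so an irregular schedule might gain by placing long gaps after small expected backlogs. Correlations of this kind do reduce age when feedback is available \cite{sun}. We are not aware of an earlier result that identifies the age-optimal service process of an FCFS queue among all stationary ergodic open-loop processes.

\subsection{Contributions}
Throughout, the data are Bernoulli, the opportunities are stationary, ergodic, and independent of the data, and the actuator acts whenever it can.
\begin{itemize}
\item We extend Theorems 1 and 2 of \cite{source} to every such opportunity process (Theorems \ref{th:aoa} and \ref{th:aoai}). For renewal opportunities, we obtain closed forms in the four original scenarios (Corollary \ref{cor:renewal}).
\item We prove that the balanced process is the unique minimizer of the average AoAI of the stable FCFS queue among all such processes of a given rate (Theorem \ref{th:opt}(i)). This is the main result.
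\item We show that the balanced process is also optimal in the other two scenarios with a controller, and that it can be strictly suboptimal with a unit battery (Theorem \ref{th:opt}(ii) and (iii)).
\end{itemize}

\section{System Model}
Slots are indexed by $n\in\mathbb Z$. The data indicators $\Lambda_1(n)$ are independent Bernoulli variables with mean $\lambda_1\in(0,1)$, and $\bar\lambda_1=1-\lambda_1$. The opportunity indicators $\Lambda_2(n)\in\{0,1\}$ form a stationary ergodic process with mean $\lambda_2\in(0,1]$, independent of $\Lambda_1$. We call such a process \emph{admissible} and put $\rho=\lambda_1/\lambda_2$. A packet can be actuated in the slot in which it arrives. States and ages are read at the end of a slot, and a packet has age $1$ at the end of its arrival slot.

Let $\PP^0$ and $\E^0$ denote probability and expectation given $\Lambda_2(0)=1$. Under $\PP^0$, the opportunity slots are $\cdots<S_{-1}<S_0=0<S_1<\cdots$. Gap $j$ consists of the slots $S_{j-1}+1,\dots,S_j$. It has length $\tau_j=S_j-S_{j-1}$ and contains $N_j$ data arrivals. We use the following standard facts \cite{bb}. The sequence $(\tau_j,N_j)$ is stationary and ergodic under $\PP^0$, with $\E^0\tau_1=1/\lambda_2$. Every nonnegative process $X$ that is jointly stationary with the inputs satisfies
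\begin{equation}\label{eq:inv}
\E X(0)=\lambda_2\,\E^0\sum_{d=0}^{\tau_1-1}X(d).
\end{equation}
The three cases below are those of \cite{source}.

\subsection{An Infinite Queue with a Controller}
An opportunity is a permission, and it is lost if no packet is present. Otherwise one packet is actuated: the oldest under FCFS, and the freshest under last-come first-served (LCFS). For this case we always assume $\lambda_1<\lambda_2$. The queue length $Y_j$ at the end of slot $S_j$ satisfies $Y_j=(Y_{j-1}+N_j-1)^+$, with stationary solution
\begin{equation}\label{eq:Y}
Y_0=\sup_{n\ge0}\,(N_{1-n}+\cdots+N_0-n)<\infty .
\end{equation}

\subsection{A Single-Packet Buffer with a Controller}
Permissions work as above, but only one packet can be stored. A new packet overwrites the stored one, and an actuated packet leaves the buffer.

\subsection{A Single-Packet Buffer with a Battery}
An opportunity is now an energy unit, and each actuation consumes one unit. Energy can be used in the slot in which it is harvested. At the end of a slot, the battery keeps at most $B$ units, where $1\le B<\infty$. The scenario of \cite{source} is $B=1$.

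The buffer is empty at the end of every slot $S_j$. Let $Z_j$ be the battery level at that time, and let $L_j$ be the number of packets overwritten in gap $j$. Since $Z_{j-1}+1$ units are available in that gap,
\begin{equation}\label{eq:Z}
Z_j=\min\{B,(Z_{j-1}+1-N_j)^+\},\qquad L_j=(N_j-Z_{j-1}-1)^+ .
\end{equation}
Any $B$ consecutive gaps without data fill the battery. Such runs occur infinitely often in the past, so \eqref{eq:Z} has a unique stationary solution, and this solution is a function of the past inputs.

\section{Analytical Results}
All averages are expectations in the stationary regime and may be infinite. By ergodicity, they equal the corresponding time averages almost surely.

\subsection{Age of Information (AoI)}
The AoI $I(n)$ is the age of the freshest received packet, and $\bar I=1/\lambda_1$. We also need the age $O(n)$ of the opportunity process, which equals $1$ if $\Lambda_2(n)=1$ and $O(n-1)+1$ otherwise. By \eqref{eq:inv},
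\begin{equation}\label{eq:O}
\bar O=1+\lambda_2\,\E^0\binom{\tau_1}{2}.
\end{equation}

\subsection{Age of Actuation (AoA)}
The AoA $A(n)$ equals $1$ if there is an actuation in slot $n$ and $A(n-1)+1$ otherwise.

\begin{theorem}\label{th:aoa}
For every admissible opportunity process, the average AoA is as follows.
\begin{enumerate}[label=(\roman*)]
\item For the infinite queue with $\lambda_1<\lambda_2$, under FCFS or LCFS,
\begin{equation}
\bar A=\bar O+\lambda_2\sum_{n\ge1}\E^0\big[\one{Y_0=0}\,\tau_1\tau_{n+1}\bar\lambda_1^{S_n}\big].
\end{equation}
\item For the single-packet buffer with a controller,
\begin{equation}
\bar A=\bar O+\lambda_2\sum_{n\ge1}\E^0\big[\tau_1\tau_{n+1}\bar\lambda_1^{S_n}\big].
\end{equation}
\item For the single-packet buffer with a battery,
\begin{equation}\label{eq:aoabat}
\bar A=\frac1{\lambda_1}+\frac{\lambda_2}{\lambda_1^2}\,\E^0\Big[\binom{L_1}{2}+\lambda_1L_1-\bar\lambda_1\one{L_1\ge1}\Big].
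\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:aoa}.\end{proof}

\subsection{Age of Actuated Information (AoAI)}
The AoAI $AI(n)$ is the age of the freshest packet actuated by the end of slot $n$. Define
\[
\varphi(y)=(y-\bar\lambda_1)^+ .
\]

\begin{theorem}\label{th:aoai}
For every admissible opportunity process, the average AoAI is as follows.
\begin{enumerate}[label=(\roman*)]
\item For the infinite queue with $\lambda_1<\lambda_2$ under FCFS,
\begin{equation}\label{eq:fcfs}
\AI=\frac1{\lambda_1}+\bar O-1+\frac{\lambda_2}{\lambda_1}\,\E^0\big[\tau_1\varphi(Y_0)\big].
\end{equation}
\item For the infinite queue with $\lambda_1<\lambda_2$ under LCFS, and for the single-packet buffer with a controller,
\begin{equation}\label{eq:lcfs}
\AI=\frac1{\lambda_1}+\bar O-1 .
\end{equation}
\item For the single-packet buffer with a battery,
\begin{equation}\label{eq:aoaibat}
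\AI=\frac1{\lambda_1}+\frac{\lambda_2}{\lambda_1^2}\,\E^0\Big[\binom{L_1}{2}+\lambda_1L_1+\bar\lambda_1L_1\one{L_0\ge1}\Big].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:aoai}.\end{proof}

\begin{corollary}\label{cor:renewal}
Suppose the gaps are independent, with generating function $G(z)=\E^0z^{\tau_1}$ and finite variance. Put $P_i=\lambda_1^iG^{(i)}(\bar\lambda_1)/i!$ and
\begin{gather*}
\beta=1-P_0-P_1,\qquad \eta=\rho-1+P_0,\qquad \zeta=\frac{P_0}{1-P_1},\qquad \omega=\beta-\zeta P_2,\\
\Gamma=\frac1{\lambda_1}+\bar O-1+\frac{\lambda_2}{\lambda_1^2}\big(\bar\lambda_1\zeta\beta-(\bar\lambda_1+\zeta)\eta\big).
\end{gather*}
Then $\bar O=1+\lambda_2G''(1)/2$, and the averages are those in Table \ref{tab:renewal}.
\end{corollary}
\begin{proof}See Appendix \ref{app:renewal}.\end{proof}

\begin{table}[ht]
\centering
\caption{Averages for renewal opportunities. The first two rows require $\rho<1$.}
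\label{tab:renewal}
\renewcommand{\arraystretch}{2.5}
\begin{tabular}{|l|c|c|}\hline
Scenario & Average AoA & Average AoAI\\\hline
Infinite queue, FCFS & $\bar O+\dfrac{(1-\rho)\bar\lambda_1P_1}{\lambda_1P_0(1-P_0)}$ & $1+\dfrac{\bar O-1}{1-\rho}+\dfrac{\bar\lambda_1(1-\rho)}{\lambda_1P_0}$\\\hline
Infinite queue, LCFS & $\bar O+\dfrac{(1-\rho)\bar\lambda_1P_1}{\lambda_1P_0(1-P_0)}$ & $\dfrac1{\lambda_1}+\bar O-1$\\\hline
Buffer and controller & $\bar O+\dfrac{\bar\lambda_1P_1}{\lambda_1(1-P_0)}$ & $\dfrac1{\lambda_1}+\bar O-1$\\\hline
Buffer and unit battery & $\Gamma-\dfrac{\lambda_2\bar\lambda_1}{\lambda_1^2}\,\omega$ & $\Gamma+\dfrac{\lambda_2\bar\lambda_1}{\lambda_1^2}\,\omega\eta$\\\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:examples}
Theorems 1 and 2 of \cite{source} are the case $G(z)=\lambda_2z/(1-(1-\lambda_2)z)$. Periodic opportunities have $G(z)=z^k$. An on--off Markov chain with switching probabilities $q_{01}$ and $q_{10}$ has
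\[
G(z)=(1-q_{10})z+\frac{q_{10}q_{01}z^2}{1-(1-q_{01})z}.
\]
With renewal permissions, the FCFS system is a variant of a Ber/G/1 queue with vacations, and the last term of its average AoAI also appears in the Ber/G/1 formula of \cite{tripathi}.
\end{remark}

\subsection{The Optimal Opportunity Process}
Since Theorem \ref{th:aoai} allows dependent gaps, it lets us compare all admissible processes of the same rate.

\begin{definition}[Balanced process]
The balanced process of rate $\lambda_2$ has its opportunities in the slots $\lceil(j-\Theta)/\lambda_2\rceil$, $j\in\mathbb Z$, where $\Theta$ is uniform on $[0,1)$ and independent of the data.
\end{definition}

For rational $\lambda_2$, this is a periodic pattern with a uniform phase. For irrational $\lambda_2$, it is a Sturmian sequence, the coding of an irrational rotation. It is admissible in both cases.

\begin{theorem}\label{th:opt}
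Among the admissible opportunity processes of rate $\lambda_2$, with $k=\lfloor1/\lambda_2\rfloor$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For the infinite queue under FCFS and every $\lambda_1<\lambda_2$, the balanced process minimizes the average AoAI, and every process with a different law gives a strictly larger value. If $\lambda_2=1/k$, the minimum is
\begin{equation}\label{eq:min}
\AI^*=1+\frac{k-1}{2(1-k\lambda_1)}+\frac{1-k\lambda_1}{\lambda_1\bar\lambda_1^{k-1}} .
\end{equation}
\item In the two scenarios of Theorem \ref{th:aoai}(ii), the minimum average AoAI is
\begin{equation}\label{eq:minlcfs}
\frac1{\lambda_1}+k-\lambda_2\binom{k+1}{2}.
\end{equation}
It is attained exactly when the gaps lie in $\{k,k+1\}$ almost surely, and in particular by the balanced process.
\item With a unit battery, the balanced process is not always optimal. Let $M$ be sufficiently large, let $k$ be sufficiently large depending on $M$, and take $\lambda_1=1/k$ and $\lambda_2=M/(Mk+1)$. Repeating the $M$ gaps $(k+1,k-1,k+1,k,\dots,k)$ with a uniform phase gives a strictly smaller average AoAI than the balanced pattern $(k+1,k,\dots,k)$.
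\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:opt}.\end{proof}

\begin{remark}\label{rem:value}
The minimum in part (i) has the following representation at any rate. Put $T=1/\lambda_2$ and $W=\sup_{i\ge0}(iT-D_i)$, where $D_i$ is a sum of $i$ independent data interarrival times. Let $t$ be uniform on $[0,1)$ and independent of $W$. Given $(t,W)$, let $X$ be binomial with parameters $\lfloor T+t+W\rfloor$ and $\lambda_1$. Then the minimum equals \eqref{eq:minlcfs} plus $\rho^{-1}\E[\lceil T-t\rceil\varphi(X-1)]$. This is proved in Appendix \ref{app:opt}.
\end{remark}

\begin{remark}
For all $\lambda_1<\lambda_2<1$, part (i) strictly lowers the value in \cite[Theorem 2(i)]{source} without additional permissions or feedback. Suppose $\lambda_2=1/k$ with $k\ge2$. Bernoulli permissions have $\bar O-1=k-1$, and $P_0\ge\bar\lambda_1^k$ by Jensen's inequality. Comparing Table \ref{tab:renewal} with \eqref{eq:min} shows that the ratio of the Bernoulli value to the minimum is below $2$ and tends to $2$ as $\lambda_1\uparrow\lambda_2$.
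\end{remark}

\section{The Relations between the Three Ages}
The pathwise bound $AI(n)\ge\max\{I(n),A(n)\}$ of \cite{source} holds for every input. The order of $\bar I$ and $\bar A$ depends on the opportunity process.

\subsection{The Scenarios with the Infinite Queue}
Bernoulli permissions give $\bar A=\bar I$ \cite{source}. In general, this can fail in either direction. With one permission every $k\ge2$ slots, Table \ref{tab:renewal} gives
\[
\bar A=\frac{k+1}2+\frac{k(1-\rho)}{1-\bar\lambda_1^k}.
\]
As $\rho\uparrow1$, this tends to $(k+1)/2$, whereas $\bar I\to k$. On the other hand, $\bar A\ge\bar O$, and gaps of large variance make $\bar O$ arbitrarily large at any fixed rate $\lambda_2<1$.

\subsection{The Scenario with a Battery}
When the averages are finite, subtracting \eqref{eq:aoabat} from \eqref{eq:aoaibat} gives
\[
\AI-\bar A=\frac{\lambda_2\bar\lambda_1}{\lambda_1^2}\,\E^0\big[(1+L_1)\one{L_0\ge1}\big].
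\]
The inequality $\bar I\le\bar A$ holds for all admissible energy processes if and only if $\lambda_1\ge1/2$. Indeed, the quantity inside the expectation in \eqref{eq:aoabat} is $0$ at $L_1=0$, is $2\lambda_1-1$ at $L_1=1$, and increases thereafter. This proves sufficiency. If energy arrives every second slot, then $L_1\le1$ and $\PP^0(L_1=1)>0$, which proves necessity.

The inequality is asserted for Bernoulli energy in \cite[Section IV-B]{source}, but it can fail there too. For $\lambda_1=1/4$ and $\lambda_2=1/2$, Theorem 1(iii) of that paper gives $\bar A=338/85<4=\bar I$.

\section{Numerical Results}
Table \ref{tab:num} evaluates Corollary \ref{cor:renewal} for three opportunity processes of the same rate. In this example, the pattern of permissions matters more than the service discipline: FCFS with balanced permissions has a smaller average AoAI than LCFS with Bernoulli permissions. For the bursty Markov process, the FCFS value is more than twice the Bernoulli value.

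\begin{table}[ht]
\centering
\caption{Averages for $\lambda_1=1/4$, $\lambda_2=1/2$, and $B=1$. In every row, $\bar I=4$.}
\label{tab:num}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|ccc|ccc|}\hline
&\multicolumn{3}{c|}{Average AoA}&\multicolumn{3}{c|}{Average AoAI}\\
Opportunities & Queue & Buffer & Battery & FCFS & LCFS or buffer & Battery\\\hline
Balanced (period $2$) & 3.786 & 4.071 & 3.975 & 4.667 & 4.500 & 4.015\\
Bernoulli \cite{source} & 4.000 & 4.400 & 3.976 & 5.500 & 5.000 & 4.132\\
Markov, $q_{01}=q_{10}=0.1$ & 7.750 & 8.423 & 6.502 & 13.167 & 9.000 & 6.805\\\hline
\end{tabular}
\end{table}

\section{Conclusions}
For Bernoulli data, we obtained the average AoA and AoAI under any independent stationary ergodic opportunity process, with closed forms for renewal opportunities in the four scenarios of \cite{source}. Within this class, balanced permissions minimize the average AoAI in all three scenarios with a controller, and they are the only minimizer under FCFS. The same conclusion fails with a unit battery. We have not determined the optimal energy process, and our results do not cover controllers that observe the queue.

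\appendices

\section{Proof of Theorem \ref{th:aoa}}\label{app:aoa}
In the appendices, $p=\lambda_1$, $a=1-p$, and $T=1/\lambda_2$. For a Bernoulli($p$) sequence on the slots $1,2,\dots$, let $C(x)$ be the number of arrivals in the first $x$ slots, with $C(x)=0$ for $x\le0$. We write $\E'$ and $\PP'$ for expectation and probability under $\PP^0$ given the whole opportunity process. The data remain Bernoulli under $\PP'$.

The following identity is a discrete form of Mecke's formula.

\begin{lemma}\label{lem:mark}
For every integer $m\ge0$ and every function $f$,
\[
p\sum_{i=1}^m\E f\big(C(i-1),\,C(m)-C(i)\big)=\E\sum_{r=0}^{C(m)-1}f\big(r,\,C(m)-1-r\big).
\]
\end{lemma}
\begin{proof}
The arrival indicator of slot $i$ is independent of both arguments of $f$, so it can replace the factor $p$ inside the expectation. The sum then runs over the arrivals. Arrival number $r+1$ has $r$ arrivals before it and $C(m)-1-r$ after it.
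\end{proof}

\subsection{Proof of Theorem \ref{th:aoa}(i) and (ii)}
With a controller, $A(d)=A(0)+d$ for $0\le d<\tau_1$. Hence \eqref{eq:inv} gives $\bar A=\bar O+\lambda_2\E^0[\tau_1(A(0)-1)]$. The permissions at $S_{1-n},\dots,S_0$ are all lost exactly when $Y_{-n}=0$ and $N_{1-n}=\cdots=N_0=0$. Thus
\[
A(0)-1=\sum_{n\ge1}\tau_{1-n}\one{Y_{-n}=0,\ N_{1-n}=\cdots=N_0=0}.
\]
Multiply by $\tau_1$, take expectations, and shift the indices in the $n$th term by $n$. Under $\PP'$, the event $N_1=\cdots=N_n=0$ is independent of $Y_0$ and has probability $a^{S_n}$. This proves (i). The single-packet buffer is empty after every permission, so the same argument with $Y_j\equiv0$ proves (ii).\hfill\qed

\subsection{Proof of Theorem \ref{th:aoa}(iii)}
Let $R(n)\ge1$ be the number of slots from $n$ to the first actuation after slot $n$. Both $\PP(A(0)>m)$ and $\PP(R(0)>m)$ equal the probability that $m$ consecutive slots contain no actuation. Hence $\bar A=\E R(0)$.

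Fix $0\le d<\tau_1$ and put $s=\tau_1-d$. Let $V$ be the time from $d$ to the next data arrival, which is geometric with mean $1/p$ and independent of the past. There are three possibilities.
\begin{itemize}
\item If $C(d)<Z_0$, energy is stored, and $R(d)=V$.
\item If $C(d)>Z_0$, a packet is stored, and $R(d)=s$.
\item If $C(d)=Z_0$, neither is stored, and $R(d)=\max\{V,s\}$, with mean $s+a^s/p$.
\end{itemize}
The variable $N_1-C(d+1)$ is binomial with parameters $s-1$ and $p$. The three cases therefore combine into
\begin{gather*}
\E'R(d)=\frac1p+\frac1p\,\E'f\big(C(d),\,N_1-C(d+1)\big),\\
f(r,r')=(r'-a)\one{r\ge Z_0}+a\one{r=Z_0,\ r'=0}.
\end{gather*}
Sum over $d$ and apply Lemma \ref{lem:mark} given $Z_0$. The resulting sum $\sum_{r=0}^{N_1-1}f(r,N_1-1-r)$ vanishes if $L_1=0$. If $L_1\ge1$, it equals
\[
\sum_{r'=0}^{L_1}(r'-a)=\binom{L_1}2+pL_1-a .
\]
Now \eqref{eq:inv} gives \eqref{eq:aoabat}.\hfill\qed

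\section{Proof of Theorem \ref{th:aoai}}\label{app:aoai}

\subsection{Proof of Theorem \ref{th:aoai}(i) and (ii)}
With a controller, $AI(d)=AI(0)+d$ for $0\le d<\tau_1$. Since $\E'I(0)=1/p$, formula \eqref{eq:inv} gives
\begin{equation}\label{eq:ctrl}
\AI=\frac1p+\bar O-1+\lambda_2\,\E^0\big[\tau_1\,\E'[AI(0)-I(0)]\big].
\end{equation}
In the scenarios of part (ii), the freshest packet has been actuated by the end of any opportunity slot. Thus $AI(0)=I(0)$, and \eqref{eq:lcfs} follows.

For FCFS, we use the argument behind the distributional form of Little's law \cite{ks}. If no packet is actuated in slot $0$, then $Y_0=0$ and $AI(0)=I(0)$. Otherwise, condition on the event that the actuated packet has age $h$. Given the opportunities, this event depends only on the arrivals up to slot $1-h$, because later packets do not delay earlier ones. The remaining $h-1$ slots are therefore still Bernoulli. Hence $Y_0$ is binomial with parameters $h-1$ and $p$, and $I(0)$ has conditional mean $1+a+\cdots+a^{h-1}$. The conditional mean of $AI(0)-I(0)$ is
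\[
h-\frac{1-a^h}p=\frac{p(h-1)-a(1-a^{h-1})}p .
\]
Since $\varphi(Y_0)=Y_0-a\one{Y_0\ge1}$, this is also the conditional mean of $\varphi(Y_0)/p$. Substituting in \eqref{eq:ctrl} proves \eqref{eq:fcfs}.\hfill\qed

\subsection{Proof of Theorem \ref{th:aoai}(iii)}
Again $AI(0)=I(0)$. Fix $0\le d<\tau_1$. Of the packets that arrive in slots $1,\dots,d$, exactly the first $\min\{C(d),Z_0\}$ are actuated by slot $d$. The difference $AI(d)-I(d)$ counts the slots $i\le d$ for which $[i,d]$ contains an arrival but no arrival that has been actuated. We count positive and nonpositive $i$ separately.

A slot $i\ge1$ is counted exactly when $C(i-1)\ge Z_0$ and $[i,d]$ contains an arrival. By Lemma \ref{lem:mark}, the expected number of these slots is
\[
\sum_{i=1}^d\E'\big[\one{C(i-1)\ge Z_0}\,(1-a\one{C(d)=C(i)})\big]=\frac1p\,\E'\varphi(C(d)-Z_0).
\]
Summing over $0\le d<\tau_1$ and using the lemma again gives
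\begin{equation}\label{eq:pos}
\frac1{p^2}\,\E'\sum_{r=0}^{N_1-1}\varphi(r-Z_0)=\frac1{p^2}\,\E'\Big[\binom{L_1}2+pL_1\Big].
\end{equation}

The number of counted slots $i\le0$ is $(I(0)-1)\one{Z_0=0}\one{C(d)\ge1}$. Under $\PP'$, the last factor is independent of the others, and the lemma gives
\[
\sum_{d=0}^{\tau_1-1}\PP'(C(d)\ge1)=\frac1p\,\E'(N_1-1)^+ .
\]
The event $Z_0=0$ is the event $N_0\ge Z_{-1}+1$. On it, $I(0)-1$ is the number of slots of gap $0$ that follow its last arrival. Applying the lemma to gap $0$ with $f(r,r')=a\one{r\ge Z_{-1}+1,\ r'=0}$ yields
\[
\E'\big[(I(0)-1)\one{Z_0=0}\big]=\frac ap\,\PP'(N_0\ge Z_{-1}+2)=\frac ap\,\PP'(L_0\ge1).
\]
If $L_0\ge1$, then $Z_0=0$ and $L_1=(N_1-1)^+$. The nonpositive slots thus contribute $ap^{-2}\E'[L_1\one{L_0\ge1}]$ in total. Adding \eqref{eq:pos} and applying \eqref{eq:inv} to $AI-I$ proves \eqref{eq:aoaibat}.\hfill\qed

\section{Proof of Corollary \ref{cor:renewal}}\label{app:renewal}
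The pairs $(\tau_j,N_j)$ are independent, and $N_1$ has generating function $G(a+pz)$. Hence
\[
\PP^0(N_1=i)=P_i,\qquad \E^0N_1=\rho,\qquad m:=\E^0\binom{N_1}2=p^2T(\bar O-1).
\]
Also, $\beta=\PP^0(N_1\ge2)$ and $\eta=\E^0(N_1-1)^+$.

The recursion for $Y_j$ gives $(z-G(a+pz))\,\E^0z^{Y_0}=(z-1)P_0\PP^0(Y_0=0)$. Expanding at $z=1$, we obtain
\[
\PP^0(Y_0=0)=\frac{1-\rho}{P_0},\qquad \E^0Y_0=\frac m{1-\rho}.
\]
The variable $Y_0$ is independent of $\tau_1,\tau_2,\dots$, and
\[
\lambda_2\sum_{n\ge1}\E^0[\tau_1\tau_{n+1}a^{S_n}]=\frac{aG'(a)}{1-G(a)}=\frac{aP_1}{p(1-P_0)} .
\]
Substitution in Theorems \ref{th:aoa} and \ref{th:aoai} gives the first three rows of Table \ref{tab:renewal}.

For $B=1$, we have $Z_j=1$ if $N_j=0$, $Z_j=Z_{j-1}$ if $N_j=1$, and $Z_j=0$ otherwise. Hence $\PP^0(Z_0=1)=\zeta$ and $\PP^0(L_0\ge1)=\beta-\zeta P_2=\omega$. Using $\binom{(r-1)^+}2=\binom r2-(r-1)^+$ and $\E^0(N_1-2)^+=\eta-\beta$, we get
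\begin{equation}\label{eq:unit}
\E^0\Big[\binom{L_1}2+pL_1\,\Big|\,Z_0\Big]=m-a\eta-Z_0(\eta-a\beta).
\end{equation}
Finally, $\E^0[L_1\one{L_0\ge1}]=\omega\eta$. Substitution gives the last row.\hfill\qed

\section{Proof of Theorem \ref{th:opt}}\label{app:opt}
Put $g_n=\lfloor nT\rfloor$, so that $g_1=k$ and $g_n-g_{n-1}\in\{k,k+1\}$. We write $\Delta f(x)=f(x+1)-f(x)$, and $\binom d2=d(d-1)/2$ for every integer $d$.

For the balanced process under $\PP^0$, we have $S_j=\lceil jT-t\rceil$ with $t$ uniform on $[0,1)$. In particular, for $n\ge1$,
\begin{equation}\label{eq:bal}
-S_{-n}=\lfloor nT+t\rfloor,\qquad S_n\in\{g_n,g_n+1\},\qquad \tau_n\in\{k,k+1\}.
\end{equation}

\subsection{Proof of Theorem \ref{th:opt}(i)}
Here $kp\le Tp<1$. By \eqref{eq:O} and \eqref{eq:fcfs}, $\AI=1/p+\lambda_2J$, where
\[
J=\E^0\Big[\binom{\tau_1}2+\frac1p\,\tau_1\varphi(Y_0)\Big].
\]
We will see that $J$ is finite for the balanced process, so we may assume $\E^0\tau_1^2<\infty$. We bound $J$ from below by a sum of expectations of convex functions of the individual $S_n$. Each bound will be an equality for the balanced process.

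\medskip\noindent\emph{Step 1: Separating the backlog.}
Let $D_1<D_2<\cdots$ be the ages, at slot $0$, of all packets that have arrived. Their increments are independent and geometric with mean $1/p>T$. Put $\sigma_n=-S_{-n}$. By \eqref{eq:Y}, for $y\ge1$,
\begin{equation}\label{eq:level}
Y_0\ge y\quad\Longleftrightarrow\quad D_{n+y}\le\sigma_n\ \text{ for some }n\ge1 .
\end{equation}
Let $\nu_y$ be the largest minimizer of $D_{n+y}-nT$ over $n\ge1$. It is finite almost surely and depends only on the data. Keeping only this index in \eqref{eq:level} gives
\begin{equation}\label{eq:witness}
\one{Y_0\ge y}\ge\one{D_{\nu_y+y}\le\sigma_{\nu_y}} .
\end{equation}
For the balanced process, $D_{n+y}\le\sigma_n$ is equivalent to $D_{n+y}-nT\le t$, so \eqref{eq:witness} is an equality.

Define
\[
E_n=\{C(g_i)\ge i\text{ for }1\le i\le n\},\qquad \kappa_n=\PP(E_n),\qquad u=\PP(D_i>iT\text{ for all }i\ge1),
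\]
where $E_0$ is the sure event. The event $\nu_y=n$ is the intersection of the two independent events
\[
\{D_{n+y}-D_{n+y-i}\le iT,\ 1\le i\le n-1\}\quad\text{and}\quad\{D_{n+y+i}-D_{n+y}>iT,\ i\ge1\}.
\]
Their probabilities are $\kappa_{n-1}$ and $u$. Summing over $n$ gives
\begin{equation}\label{eq:budget}
u\sum_{n\ge0}\kappa_n=1 .
\end{equation}

Now require also that $D_{n+y}=x+1$. The slot of age $x+1$ must contain an arrival, which has probability $p$. The older slots must satisfy the second condition above, which has probability $u$. The $x$ younger slots, read forward in time, must contain exactly $n+y-1$ arrivals, with the $i$th among the first $g_i$ slots for each $i\le n-1$. These three groups of slots are independent, so
\begin{equation}\label{eq:factor}
\PP(\nu_y=n,\ D_{n+y}=x+1)=pu\,\PP(C(x)=n+y-1,\ E_{n-1}).
\end{equation}
Since $\varphi(Y_0)=p\one{Y_0\ge1}+\sum_{y\ge2}\one{Y_0\ge y}$, relations \eqref{eq:witness} and \eqref{eq:factor} give
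\begin{equation}\label{eq:sep}
\frac1p\,\E'\varphi(Y_0)\ge u\sum_{n\ge1}\sum_{x=0}^{\sigma_n-1}\big[p\,\PP(C(x)\ge n,\,E_{n-1})+a\,\PP(C(x)\ge n+1,\,E_{n-1})\big].
\end{equation}

We replace $E_{n-1}$ by the smaller event $E_n$. This changes nothing when $x\le g_n$, because $C(x)\ge n$ then implies $C(g_n)\ge n$. For the balanced process, only such $x$ occur in \eqref{eq:sep}. For $n\ge1$ and $x\in\mathbb Z$, put
\begin{gather*}
h_n(x)=p\,\PP(C(x)\ge n,\,E_n)+a\,\PP(C(x)\ge n+1,\,E_n),\\
H_n(x)=\sum_{z<x}h_n(z),\qquad K_n(x)=\sum_{z<x}H_n(z).
\end{gather*}
The function $h_n$ is nondecreasing, vanishes for $x\le0$, and is at most $\kappa_n$. The pair $(\sigma_n,\tau_1)$ has the same law as $(S_n,\tau_{n+1})$. Splitting $\E^0\binom{\tau_1}2$ according to \eqref{eq:budget}, we obtain
\begin{equation}\label{eq:step1}
\frac Ju\ge\E^0\binom{\tau_1}2+\sum_{n\ge1}\E^0\Big[\kappa_n\binom{\tau_{n+1}}2+\tau_{n+1}H_n(S_n)\Big],
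\end{equation}
with equality for the balanced process.

All terms in \eqref{eq:step1} are nonnegative. For the balanced process, the $n$th term is $O(n\kappa_n)$. Since $pT<1$, the Chernoff bound shows that $\kappa_n\le\PP(C(g_n)\ge n)$ decays exponentially. The balanced value $J^*$ is therefore finite.

\medskip\noindent\emph{Step 2: Separating the next gap.}
Fix $x$. The function
\[
d\mapsto\kappa_n\binom d2+dH_n(x)+K_n(x)-K_n(x+d)
\]
has second difference $\kappa_n-h_n(x+d)\ge0$ and vanishes at $d=0$ and $d=1$. It is therefore nonnegative on $\mathbb Z$. Take $d=\tau-k$ and use
\begin{equation}\label{eq:binom}
\binom\tau2=\binom k2+k(\tau-k)+\binom{\tau-k}2 .
\end{equation}
This gives
\begin{equation}\label{eq:step2}
\kappa_n\binom\tau2+\tau H_n(x)\ge\kappa_n\Big[\binom k2+k(\tau-k)\Big]+kH_n(x)-K_n(x)+K_n(x+\tau-k),
\end{equation}
with equality for $\tau\in\{k,k+1\}$.

Set $K_0(x)=\binom x2$ and $h_0\equiv1$, so that $\Delta^2K_n=h_n$ for all $n\ge0$. For $n\ge1$, define
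\[
F_n(x)=kH_n(x)-K_n(x)+K_{n-1}(x-k).
\]
Let $J_M$ be the right side of \eqref{eq:step1} with the sum restricted to $n\le M$. Apply \eqref{eq:binom} to its first term, and \eqref{eq:step2} with $(x,\tau)=(S_n,\tau_{n+1})$ to the others. Regrouping yields
\begin{equation}\label{eq:regroup}
J_M\ge\Big[\binom k2+k(T-k)\Big]\sum_{n=0}^M\kappa_n+\sum_{n=1}^M\E^0F_n(S_n)+\E^0K_M(S_{M+1}-k).
\end{equation}
Equality holds for the balanced process. All these functions grow at most quadratically, so all the expectations are finite.

\medskip\noindent\emph{Step 3: Convexity.}

\begin{lemma}\label{lem:convex}
For every $n\ge1$ and every integer $x\ge n$, we have $\Delta^2F_n(x)>0$.
\end{lemma}
\begin{proof}
By definition,
\[
\Delta^2F_n(x)=k\,\Delta h_n(x)-h_n(x)+h_{n-1}(x-k).
\]
With positive probability, the arrivals among the first $x+1$ slots occur exactly in slots $1,\dots,n$ and $x+1$. This outcome lies in $E_n$, so $\Delta h_n(x)>0$. Put $\theta=1/(2-kp)<1$. It suffices to prove
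\begin{equation}\label{eq:key}
h_n(x)-h_{n-1}(x-k)\le\theta k\,\Delta h_n(x).
\end{equation}
For $n=1$, the left side is nonpositive. Assume from now on that $n\ge2$.

We first record a binomial estimate. Let $X$ be binomial with at most $k$ trials and success probability $p$. Since $k-1\le ka$, for every $j\ge1$,
\[
\PP(X=j+1)\le\frac{(k-1)p}{2a}\,\PP(X=j)\le\frac{kp}2\,\PP(X=j).
\]
Summing a geometric series gives
\begin{equation}\label{eq:tail}
\PP(X\ge m+1)\le\theta kp\,\PP(X=m),\qquad m\ge1 .
\end{equation}

Let $i$ be the largest index in $\{0,\dots,n\}$ with $g_i\le x$. The event $E_i$ depends only on the first $x$ slots. For $i<l\le n$, we have $g_l\ge x+1$, so the constraint $C(g_l)\ge l$ follows from $C(x+1)\ge n$. Hence $E_n$ can be replaced by $E_i$ in both $h_n(x)$ and $h_n(x+1)$. Inequality \eqref{eq:key} is then the combination, with weights $p$ and $a$, of the cases $c=n-1$ and $c=n$ of
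\begin{equation}\label{eq:key2}
\PP(C(x)\ge c+1,\,E_i)-\PP(C(x-k)\ge c,\,E_{n-1})\le\theta kp\,\PP(C(x)=c,\,E_i).
\end{equation}
If $i=0$, then $x<k$, and \eqref{eq:key2} follows from \eqref{eq:tail} because $c\ge1$.

Suppose $i\ge1$. The block of slots $g_{i-1}+1,\dots,g_{i-1}+k$ lies within the first $g_i$ slots. Let $X$ be the number of arrivals in the block, and let $R=C(x)-X$. Deleting the block produces another Bernoulli sequence. Its counting process $\tilde C$ satisfies $\tilde C(x-k)=R$, and $\tilde C(g_l)=C(g_l)$ for $l\le i-1$.

If $i\le l\le n-1$, then $x<g_{i+1}\le g_i+k+1$, and so $x-k\le g_l$. For these $l$, the constraint $\tilde C(g_l)\ge l$ therefore follows from $R\ge c\ge n-1$. Consequently,
\[
\PP(C(x-k)\ge c,\,E_{n-1})=\PP(R\ge c,\,E_{i-1}).
\]
Substitute this in \eqref{eq:key2} and condition on all slots outside the block. They determine $R$ and $E_{i-1}$, and there are three cases.
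\begin{itemize}
\item If $E_{i-1}$ fails, all three terms vanish.
\item If $E_{i-1}$ holds and $R\ge c$, the left side is nonpositive.
\item If $E_{i-1}$ holds and $m=c-R\ge1$, then $X\ge m$ implies $E_i$. The conditional inequality is exactly \eqref{eq:tail}.
\end{itemize}
This proves \eqref{eq:key2} and the lemma.
\end{proof}

\noindent\emph{Step 4: Optimality and uniqueness.}
For every admissible process, $S_n$ is an integer, $S_n\ge n$, and $\E^0S_n=nT$. Let $\ell_n$ be the affine function that agrees with $F_n$ at $g_n$ and $g_n+1$. By Lemma \ref{lem:convex}, $F_n>\ell_n$ at all other integers $x\ge n$. Hence
\[
\delta_n:=\E^0F_n(S_n)-\ell_n(nT)\ge0,
\]
with equality exactly when $S_n\in\{g_n,g_n+1\}$ almost surely. By \eqref{eq:bal}, the balanced process has $\delta_n=0$. Since $K_M$ is convex, the same argument shows that the balanced process minimizes the last term of \eqref{eq:regroup}.

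Thus $J_M$ exceeds its balanced value by at least $\sum_{n\le M}\delta_n$. Letting $M\to\infty$ and using \eqref{eq:step1}, we conclude that
\[
J\ge J^*+u\sum_{n\ge1}\delta_n .
\]
This proves optimality.

Suppose $J=J^*$. Since $u>0$ by \eqref{eq:budget}, every $\delta_n$ vanishes. The event $U_n=\{S_n=g_n+1\}$ then has probability $f_n=nT-g_n$, and $|S_n-nT|<1$ almost surely. Stationarity of the gaps gives
\[
|(S_n-nT)-(S_m-mT)|<1\quad\text{almost surely, for all }m,n\ge1 .
\]
On $U_n\setminus U_m$, the difference inside the absolute value equals $1-f_n+f_m$. Hence $f_n\le f_m$ implies $U_n\subseteq U_m$ up to a null set. Nested events with prescribed probabilities have a unique joint law. This determines the law of the gaps and, by \eqref{eq:inv}, the law of the opportunity process. The minimizer is therefore unique.

Formula \eqref{eq:min} is the first row of Table \ref{tab:renewal} with $G(z)=z^k$.

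To prove Remark \ref{rem:value}, write $\min_{n\ge1}(D_{n+y}-nT)=D_{y+1}-T-W_y$, where $W_y$ has the law of $W$ and is independent of $D_{y+1}$. For the balanced process, \eqref{eq:level} gives
\[
\PP^0(Y_0\ge y\mid t)=\PP(D_{y+1}\le T+t+W_y\mid t)=\PP(X-1\ge y\mid t),\qquad y\ge1 .
\]
Since $\tau_1=\lceil T-t\rceil$, the remark follows from \eqref{eq:fcfs} and part (ii).\hfill\qed

\subsection{Proof of Theorem \ref{th:opt}(ii)}
By \eqref{eq:O} and \eqref{eq:binom},
\[
\bar O-1=k-\lambda_2\binom{k+1}2+\lambda_2\,\E^0\binom{\tau_1-k}2 .
\]
The last term is nonnegative and vanishes exactly when $\tau_1\in\{k,k+1\}$ almost surely. Now apply \eqref{eq:lcfs}.\hfill\qed

\subsection{Proof of Theorem \ref{th:opt}(iii)}
Let $B=1$, and let the gaps repeat with period $M$. Put $x_j=p\tau_j$, with indices modulo $M$. For gap $j$, the quantities of Appendix \ref{app:renewal} are
\begin{gather*}
P_{0,j}=a^{x_j/p},\qquad P_{1,j}=\frac{x_jP_{0,j}}a,\qquad m_j=\frac{x_j(x_j-p)}2,\qquad P_{2,j}=\frac{m_jP_{0,j}}{a^2},\\
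\beta_j=1-P_{0,j}-P_{1,j},\qquad \eta_j=x_j-1+P_{0,j}.
\end{gather*}
The probability $\zeta_j$ that the battery is full after gap $j$ satisfies $\zeta_j=P_{0,j}+P_{1,j}\zeta_{j-1}$. Hence
\begin{equation}\label{eq:zeta}
\zeta_j=\sum_{i\ge0}P_{0,j-i}\prod_{l=0}^{i-1}P_{1,j-l}.
\end{equation}
The computation leading to \eqref{eq:unit} applies to each gap. With \eqref{eq:aoaibat}, it gives $\AI=1/p+\lambda_2\Phi(x;p)/(Mp^2)$, where
\[
\Phi(x;p)=\sum_{j=1}^M\big[m_j-a\eta_j(1-\beta_{j-1})-\zeta_{j-1}r_j\big],\qquad r_j=\eta_j-a\beta_j+aP_{2,j}\eta_{j+1}.
\]
Since $p^{-1}\log(1-p)$ extends analytically to $p=0$, the function $\Phi$ is analytic near $(x;p)=(\mathbf 1;0)$, where $\mathbf 1=(1,\dots,1)$.

For $p=1/k$, the two patterns in the theorem are
\[
x'=\mathbf 1+p\,(1,-1,1,0,\dots,0),\qquad x^*=\mathbf 1+p\,(1,0,\dots,0).
\]
The function $\Phi$ is invariant under cyclic shifts of $x$. At $x=\mathbf 1$, its gradient is therefore a multiple of $\mathbf 1$ and its Hessian is circulant. Both perturbations have the same sum, so Taylor's theorem gives, for fixed $M$,
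\begin{equation}\label{eq:taylor}
\Phi(x';p)-\Phi(x^*;p)=p^2(\Phi_0-2\Phi_1+\Phi_2)+O(p^3),
\end{equation}
where $\Phi_d=\partial_0\partial_d\Phi(\mathbf 1;0)$ and $\partial_j=\partial/\partial x_j$.

We evaluate $\Phi_0,\Phi_1,\Phi_2$ as $M\to\infty$. Put $\epsilon=e^{-1}$. At $x_j=1$ and $p=0$, the values and first two derivatives are
\[
\begin{array}{c|ccccc}
&P_0&P_1&P_2&\beta&\eta\\\hline
\text{value}&\epsilon&\epsilon&\epsilon/2&1-2\epsilon&\epsilon\\
\text{first derivative}&-\epsilon&0&\epsilon/2&\epsilon&1-\epsilon\\
\text{second derivative}&\epsilon&-\epsilon&-\epsilon/2&0&\epsilon
\end{array}
\]
The $i$th term of \eqref{eq:zeta} and its derivatives of order at most two are $O((i+1)^2\epsilon^i)$. The terms with $i\ge M/2$ thus contribute $o(1)$ to $\Phi_d$, and we may compute the limits with indices in $\mathbb Z$. There $\zeta_j=\zeta:=\epsilon/(1-\epsilon)$, and for $j\ge0$ and $d\ge1$,
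\[
\partial_0\zeta_j=-\epsilon^{j+1},\qquad \partial_0^2\zeta_j=(1-\zeta)\epsilon^{j+1},\qquad \partial_0\partial_d\zeta_j=0 .
\]
The factors $\zeta_{j-1}$ and $r_j$ depend on disjoint sets of variables. Differentiating $\Phi$ gives
\begin{align*}
\Phi_0&\to1-2\epsilon^2-\zeta\epsilon-\zeta(1-\zeta)\big(3\epsilon-1+\tfrac12\epsilon^2\big)=0.47355\ldots,\\
\Phi_1&\to\epsilon(1-\epsilon)-\tfrac12\epsilon^2+\epsilon\big(1-2\epsilon+\tfrac12\epsilon^2\big)=0.28697\ldots,\\
\Phi_2&\to\tfrac12\epsilon^2(1-\epsilon)+\epsilon^2\big(1-2\epsilon+\tfrac12\epsilon^2\big)=0.08769\ldots.
\end{align*}
Hence $\Phi_0-2\Phi_1+\Phi_2<-0.01$ for all large $M$. For each such $M$, the difference \eqref{eq:taylor} is negative once $k=1/p$ is large enough.\hfill\qed

\end{document}
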